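# The Number of Agents Needed to Compare Set-Based Architectures in Decentralized Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of agents, an architecture $g$ is at least as permissive as an architecture $f$ exactly when there is a morphism from the decision graph of $f$ to that of $g$. We study how the existence of a morphism depends on the number of agents, for architectures whose fusion rule reads only which local decisions are present. Let $f$ and $g$ have at most $k$ and $m$ decisions. If $f$ is total, a morphism for more than $\max(k,m)$ agents yields one for every larger number, and this bound is exact for $2\le k\le m$. If $f$ is partial, $km$ agents suffice, which is asymptotically sharp as $k$ and $m/k$ grow. In contrast, a morphism may first appear at exponentially many agents. Let $M(k,m)$ be the largest product of at most $k$ positive integers with sum at most $m$. If $f$ is total and morphisms exist for infinitely many numbers of agents, they exist from $M(k,m)$ agents on. Total architectures attain this bound for all $k\ge2$ and $m\ge6$.

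## 1 Introduction

An architecture for decentralized supervisory control specifies the decisions available to the agents and the rule that fuses them. Examples include the conjunctive [2, 3], disjunctive [4], conditional [6] and inference-based [7] architectures. Architectures are ranked by the problems they can solve. For instance, Yoo and Lafortune [5] proved that the conjunctive and disjunctive architectures are incomparable.

Ritsuka and Rudie [1] reduced such comparisons to finding a morphism between two decision graphs. Their criterion applies to any fixed number $n$ of agents, and their examples are drawn for $n=2$. However, an architecture is normally meant for every $n$. Even a single control problem may use a fusion rule at several arities, since different events may have different numbers of controllers. A complete comparison therefore involves infinitely many pairs of decision graphs. How many of them must be examined?

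We answer this question for *set-based* architectures, in which the fused decision depends only on the set of local decisions issued. These include all the examples in [1], the conditional architecture, and the inference-based architectures with bounded ambiguity levels. As in [1], a rule may be *partial*, meaning that some combinations of decisions are disallowed.

Let $f$ and $g$ be set-based, with at most $k$ and $m$ decisions respectively. Write $f\le_n g$ if $g$ is at least as permissive as $f$ with $n$ agents. Our results are as follows.

1. If $f$ is total and $n>\max(k,m)$, then $f\le_n g$ implies $f\le_N g$ for all $N\ge n$. The bound is exact for $2\le k\le m$.
2. For partial $f$, the same holds when $n\ge km$. For $k\ge7$ and $m\ge5k$, a comparison can hold for every $n\le(k-5)(m-5k)$ and still fail for all large $n$.
3. If $f$ is total and $f\le_n g$ for infinitely many $n$, then $f\le_n g$ for all $n\ge M(k,m)$, where
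$$M(k,m)=\max\{m_1\cdots m_r : 1\le r\le k,\ m_j\in\{1,2,\dots\},\ m_1+\dots+m_r\le m\}.$$
For partial $f$ and $m\ge7k$, the same holds with $M(k,m)+km$.
4. For $k\ge2$ and $m\ge6$, there are total $f$ and $g$ such that, for $n\ge2$, we have $f\le_n g$ exactly when $n\ge M(k,m)$.

For example, take total architectures with 10 and 30 decisions. A morphism for 31 agents gives one for every larger number. Yet there is such a pair with no morphism for $2\le n\le 59\,048$ and a morphism for every larger $n$.

To our knowledge, this dependence on $n$ has not been studied. Recent work on general fusion rules, such as Yin's undecidability theorem for exclusive-or [8], concerns solvability with a fixed set of agents. Hendrickx, Olshevsky and Tsitsiklis [9] consider families of functions of all arities, and ask which can be computed by anonymous networks. The closest idea is that of a *cutoff* in parameterized verification [10, 11], where the processes are copies of given templates and an extra process can often imitate an existing one. In our problem each agent may translate its decisions differently, and an extra agent must work for every decision it may issue. Our matching argument is the crown decomposition of Chor, Fellows and Juedes [12]. The products defining $M(k,m)$ are familiar from the bound of Moon and Moser on maximal cliques [13].

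The paper is organized as follows.

- Section 2 recalls the morphism criterion and states the problem.
- Section 3 shows when a morphism extends to more agents, which gives results 1 and 2.
- Section 4 shows how late a morphism can first appear, which gives results 3 and 4.

## 2 Architectures for Any Number of Agents

We first recall the problems by which permissiveness is measured.

**Problem 1 (Decentralized Observation).** Given languages $K\subseteq L\subseteq\Sigma^*$, observation functions $P_1,\dots,P_n$, and a partial function $f_n$ from $D^n$ to $\{0,1\}$, find local decision functions $\delta_1,\dots,\delta_n$ such that
$$f_n(\delta_1P_1(s),\dots,\delta_nP_n(s))$$
is $1$ for all $s\in K$ and $0$ for all $s\in L-K$.

**Definition 2 (Set-Based Architecture).** A *set-based architecture* consists of a finite nonempty set $D$ of decisions and a partial function $f$ from the nonempty subsets of $D$ to $\{0,1\}$. Its fusion rule for $n\ge1$ agents is
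$$f_n(x_1,\dots,x_n)=f(\{x_1,\dots,x_n\}).$$
The architecture is *total* if $f$ is defined on every nonempty subset of $D$.

Throughout, $f$ and $g$ are set-based architectures with decision sets $D$ and $E$, where $|D|\le k$ and $|E|\le m$. They may be partial unless stated otherwise. We write $f\le_n g$ if every observation problem solvable with $f_n$ is solvable with $g_n$. We abbreviate $S\cup\{d\}$ to $S+d$.

**Theorem 3 ([1]).** We have $f\le_n g$ if and only if there are maps $h_1,\dots,h_n\colon D\to E$ such that, whenever $f_n(x_1,\dots,x_n)$ is defined, $g_n(h_1(x_1),\dots,h_n(x_n))$ is defined and equal to it.

This is the criterion of [1] written in coordinates. The edge-colour condition there says that the $i$-th coordinate of the image depends only on $x_i$, and the node-colour condition says that the fused decision is preserved. We call such a list $h=(h_1,\dots,h_n)$ a *morphism*.

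**Problem 4 (Spectrum).** Determine the set $\operatorname{Sp}(f,g)=\{n\ge1: f\le_n g\}$, which we call the *spectrum* of the pair.

We will use the following terms to relate lists of different lengths.

**Definition 5.** Let $h_1,\dots,h_n\colon D\to E$. A *run* is a tuple $x\in D^n$, in which agent $i$ *issues* $x_i$. The *outcome* of the run is
$$(S,T)=\bigl(\{x_1,\dots,x_n\},\ \{h_1(x_1),\dots,h_n(x_n)\}\bigr).$$
Agent $i$ *holds* the pairs $(d,h_i(d))$ for $d\in D$. We write $H(U)$ for the set of pairs held by members of a set $U$ of agents, and we put $E_d=\{h_1(d),\dots,h_n(d)\}$.

A list is a morphism exactly when $g(T)=f(S)$ for each of its outcomes with $f(S)$ defined. Hence, if every outcome of a list $h'$ is an outcome of a morphism $h$, then $h'$ is a morphism, whatever its length.

The best-known architectures give little sign that the number of agents matters. Call $g$ a *priority architecture* if it is total and $E$ has a linear order such that $g(T)$ depends only on $\max T$.

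**Proposition 6.** If $g$ is a priority architecture, then $f\le_n g$ if and only if there is a single map $b\colon D\to E$ with $g(b(S))=f(S)$ for all $S\in\operatorname{dom}f$ of size at most $n$.

*Proof.* ($\Leftarrow$): Let every agent use $b$.

($\Rightarrow$): Given a morphism, put $b(d)=\max E_d$. For $S\in\operatorname{dom}f$ with $|S|\le n$, choose $d\in S$ and $i$ with $h_i(d)=\max b(S)$. Some run has decision set $S$ and has agent $i$ issuing $d$. Its outcome satisfies $\max T=\max b(S)$, so $g(b(S))=g(T)=f(S)$. ∎

**Example 7.** The conjunctive and disjunctive architectures are priority architectures. By Proposition 6, the spectra between them are closed downwards. Their incomparability for two agents therefore implies their incomparability for every $n\ge2$.

## 3 The Number of Agents Needed to Establish a Comparison

In general, a morphism for some number of agents need not give one for either more or fewer agents.

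**Example 8.** Let $f$ be *unanimity* on $D=\{0,1\}$, so that $f(S)=1$ exactly when $|S|=1$. Let $\mathcal X$ be an antichain of nonempty subsets of $E$, and let $g(T)=1$ exactly when $T$ contains a member of $\mathcal X$. Both architectures are total. We claim that
$$\operatorname{Sp}(f,g)=\{|X|:X\in\mathcal X\}.$$

Given $X=\{e_1,\dots,e_n\}\in\mathcal X$, put $h_i(0)=e_i$ and $h_i(1)=e_{i+1}$, with indices modulo $n$. A unanimous run gives $T=X$. Any other run has $x_{i-1}=0$ and $x_i=1$ for some $i$. Then $T\subseteq X-\{e_i\}$, so $g(T)=0$.

Conversely, take a morphism for $n$ agents. In the run $(0,\dots,0)$, some $|X|$ agents produce a member $X$ of $\mathcal X$. If there were another agent, switching it to $1$ would change the value of $f$ but not that of $g$. Hence $n=|X|$.

In this example every agent is indispensable. We now describe groups of agents that can absorb newcomers.

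**Definition 9 (Crowd).** A *crowd* of a list $h$ is a nonempty set $U$ of agents such that the pairs in $H(U)$ can be assigned to distinct members of $U$, each holding the pair assigned to it. Its *palettes* are the sets $C_d=\{h_i(d):i\in U\}$ for $d\in D$. A *selector* is a map $c\colon D\to E$ with $c(d)\in C_d$ for all $d$.

**Lemma 10.** Suppose that $h$ has a crowd, and that $h'$ is obtained from $h$ by appending any number of selectors. Then every outcome of $h'$ is an outcome of $h$.

*Proof.* Let $U$ be the crowd. Take a run $x$ of $h'$, and let $W$ be the set of pairs $(x_i,h'_i(x_i))$ used in it. Delete the appended agents. For each $(d,e)\in W\cap H(U)$, let the agent assigned to $(d,e)$ issue $d$. Let every other agent keep its decision.

Every pair used in the new run lies in $W$, and every pair in $W\cap H(U)$ is used. A pair in $W-H(U)$ was used by an original agent outside $U$, and that agent has kept its decision. So the new run uses exactly the pairs in $W$. The outcome consists of the two projections of $W$, so it is unchanged. ∎

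Crowds are found by the usual argument for crown decompositions [12].

**Lemma 11.** Let $I$ be a nonempty set of agents with $|I|\ge|H(I)|$. Then $I$ contains a crowd $U$ with
$$|I-U|+|H(U)|\le|H(I)|.$$

*Proof.* Choose $U\subseteq I$ maximizing $|U|-|H(U)|$. The value at $I$ is at least the value at $\emptyset$, so we may take $U$ nonempty. Comparing $U$ with $I$ gives the inequality.

Suppose that for some $Q\subseteq H(U)$, fewer than $|Q|$ members of $U$ hold a pair in $Q$. Deleting those members would increase $|U|-|H(U)|$, which is impossible. Hall's theorem [14] now gives the required assignment. ∎

There are at most $km$ pairs, so any list of at least $km$ maps has a crowd. For a morphism from a total architecture, far fewer agents are needed.

Let $f$ be total. Say that $d$ *absorbs* $d'$, written $d'\sqsubseteq d$, if $f(S+d')=f(S)$ whenever $d\in S$. This relation is reflexive. It is also transitive, since $d''\sqsubseteq d'\sqsubseteq d$ and $d\in S$ give
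$$f(S+d'')=f(S+d''+d')=f(S+d')=f(S).$$

Suppose that two distinct decisions $d$ and $d'$ absorb each other. If $d'\in S$, then $f(S)=f(S+d)=f((S+d)-\{d'\})$. So replacing $d'$ by $d$ never changes the fused decision, and deleting $d'$ gives an architecture that is equivalent to $f$ for every $n$. After such deletions, $\sqsubseteq$ is a partial order, and we call $f$ *reduced*.

**Lemma 12.** Let $f$ be total and reduced, and let $h$ be a morphism for $n>\max(|D|,|E|)$ agents. Then $h$ has a crowd $U$ with
$$(n-|U|)+\sum_{d\in D}|C_d|\le|E|.$$

*Proof.* Extend $\sqsubseteq$ to a linear order $\le$ on $D$. Call a held pair $(d,e)$ *first* if no agent holds a pair $(d_0,e)$ with $d_0<d$. There are at most $|E|$ first pairs. Call a pair *private* if exactly one agent holds it.

*Claim.* If agent $j$ holds a pair $(d',e)$ that is not first, then $(d,h_j(d))$ is private for some $d<d'$.

To prove the claim, let agent $i$ hold $(d,e)$ with $d<d'$. Since $d$ does not absorb $d'$, there is a set $S\ni d$ with $f(S+d')\ne f(S)$. In particular, $|S|\le|D|-1\le n-2$.

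Suppose that some agent $j'\ne j$ also holds $(d,h_j(d))$. Choose a run with decision set $S$ in which $i$, $j$ and $j'$ issue $d$. This is possible because at least $n-3\ge|S|-1$ other agents remain. Now switch agent $j$ to $d'$. The decision set becomes $S+d'$. The set $T$ is unchanged, because $j'$ still produces $h_j(d)$ and $e$ was already present. Thus $f(S)=g(T)=f(S+d')$, a contradiction. This proves the claim.

Let $p$ be the number of agents that hold a private pair. For each of them, the claim shows that its private pair with the least decision is first. So at least $p$ first pairs are private.

Let $I$ be the set of the other $n-p$ agents. By the claim, they hold only first pairs, and none of these is private. Hence
$$|H(I)|\le|E|-p<n-p=|I|.$$
Lemma 11 gives a crowd $U\subseteq I$ with $|I-U|+|H(U)|\le|E|-p$. Since $n-|U|=p+|I-U|$ and $|H(U)|=\sum_d|C_d|$, the result follows. ∎

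We can now state the first main result.

**Theorem 13.** Suppose that $f\le_n g$ and that either

(a) $f$ is total and $n>\max(k,m)$, or

(b) $n\ge km$.

Then $f\le_N g$ for all $N\ge n$.

*Proof.* In case (a), we may assume that $f$ is reduced, and a morphism has a crowd by Lemma 12. In case (b), it has a crowd by Lemma 11, applied to the set of all agents. Append $N-n$ selectors and apply Lemma 10. ∎

Consequently, to establish $f\le_n g$ for all $n$, it suffices to check $n\le\max(k,m)+1$ when $f$ is total, and $n\le km$ in general.

**Example 14.** Taking $|E|=m$ and $\mathcal X=\{E\}$ in Example 8 gives the spectrum $\{m\}$. So the bound in Theorem 13(a) is exact for $2\le k\le m$.

Checking all smaller numbers of agents saves very little. For $m\ge3$, the set $\{1,\dots,m\}$ has an antichain whose members have sizes $1,\dots,m-2$. A standard construction starts from $\{\{1\}\}$ for $m=3$, and passes from $m$ to $m+1$ by complementing every member in $\{1,\dots,m\}$ and adding the member $\{m+1\}$. The resulting spectrum is $\{1,\dots,m-2\}$.

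The larger bound for partial architectures is also necessary.

**Theorem 15.** For $k\ge7$ and $m\ge5k$, there are partial set-based architectures $f$ and $g$, with at most $k$ and $m$ decisions, such that
$$\operatorname{Sp}(f,g)=\{1,\dots,N\}\quad\text{for some }N\ge(k-5)(m-5k).$$

The ratio of this lower bound to $km$ tends to $1$ when $k$ and $m/k$ tend to infinity. The construction is not needed in what follows, so we give it in Appendix A.

## 4 The Number of Agents Needed for a Morphism to Appear

By Theorem 13, an infinite spectrum contains all sufficiently large integers. To find where this begins, we must remove agents from a morphism. Removal can create new outcomes, since an agent may be the only one preventing $T$ from being too small. We therefore replace the whole crowd by selectors chosen to exclude such outcomes.

**Definition 16.** A set $\mathcal C$ of selectors is *complete* if, for every $T\subseteq E$, there is a $c\in\mathcal C$ such that $c(d)\notin T$ for all $d$ with $C_d\not\subseteq T$.

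**Lemma 17.** Suppose that a morphism has a crowd with $\ell$ agents outside it, and let $\mathcal C$ be a complete set of selectors. Then $f\le_N g$ for all $N\ge\ell+|\mathcal C|$.

*Proof.* Let $h$ be the morphism. Form $h'$ from the $\ell$ maps outside the crowd and $N-\ell$ selectors, including every member of $\mathcal C$.

Take a run of $h'$ with outcome $(S,T)$, and choose $c\in\mathcal C$ for this $T$ as in Definition 16. An agent using $c$ issues some $d\in S$, and $c(d)\in T$. By the choice of $c$, we have $C_d\subseteq T$.

Now restore the members of the crowd, and let all of them issue $d$. The outcome remains $(S,T)$. Up to the order of the agents, the enlarged list is $h$ with selectors appended. By Lemma 10, $(S,T)$ is an outcome of $h$. Hence $h'$ is a morphism. ∎

The set of all selectors is complete and has size $\prod_d|C_d|$. Choosing one selector for each $T$ gives a complete set of size at most $2^m$. For overlapping palettes we also use the following bound, which is proved in Appendix B.

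**Lemma 18.** If $m\ge7k$, then any palettes $(C_d)_{d\in D}$ have a complete set of at most $M(k,m)$ selectors.

**Theorem 19.** Suppose that $\operatorname{Sp}(f,g)$ is infinite.

(a) If $f$ is total, then $f\le_N g$ for all $N\ge M(k,m)$.

(b) In general, $f\le_N g$ for all $N\ge2^m+km$. If $m\ge7k$, then $f\le_N g$ for all $N\ge M(k,m)+km$.

*Proof.* (a) We may assume that $f$ is reduced. Take a morphism for more than $\max(k,m)$ agents. Lemma 12 gives a crowd with $\ell$ agents outside it, where $\ell+\sum_d|C_d|\le m$. Fix $d_0\in D$. The palettes are nonempty, so
$$\ell+\prod_{d}|C_d|\ \le\ \bigl(\ell+|C_{d_0}|\bigr)\prod_{d\ne d_0}|C_d|\ \le\ M(k,m).$$
Apply Lemma 17 to the set of all selectors.

(b) Take a morphism for at least $km$ agents. Lemma 11 gives a crowd with at most $km$ agents outside it. Apply Lemma 17, using the bound $2^m$ or Lemma 18. ∎

We next show that the bound in (a) is attained. The counting idea is the familiar one by which an unsatisfiable formula whose clauses each have $r$ distinct variables needs $2^r$ clauses. The additional work is to force every morphism into the form to which that idea applies.

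**Theorem 20.** For $k\ge2$ and $m\ge6$, there are total set-based architectures $f$ and $g$, with at most $k$ and $m$ decisions, such that
$$\operatorname{Sp}(f,g)=\{1\}\cup\{n:n\ge M(k,m)\}.$$

*Proof.* Let $m_1,\dots,m_r$ attain $M=M(k,m)$. Since $2(m-2)>m$, we have $r\ge2$. No factor equals $1$, since merging it into another factor would increase the product. If $r=2$, the factors are $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, so both are at least $3$.

Let $D=\{1,\dots,r\}$, and let $E$ be the union of disjoint *blocks* $B_1,\dots,B_r$ with $|B_d|=m_d$. Define total architectures by
$$f(S)=0\iff|S|\ge2,\qquad g(T)=0\iff T\text{ strictly contains a block}.$$
Both $f_1$ and $g_1$ are constantly $1$, so $f\le_1 g$.

*A morphism exists when $n\ge M$.* There are $M$ maps $c$ with $c(d)\in B_d$ for all $d$. Give each agent one of these maps, using every map at least once.

In every run, $T$ contains a block. Otherwise we could choose $c(d)\in B_d-T$ for every $d$, and an agent using $c$ would have produced an element outside $T$. In a unanimous run, $T$ lies within one block and therefore equals it. In any other run, $T$ meets at least two blocks and therefore strictly contains one. So the list is a morphism.

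*A morphism for $n\ge2$ agents requires $n\ge M$.* We first show that each $E_d$ is a block. We use the following observation:

$(*)$ If $E_d$ contains no block, $d'\ne d$, and $e\in E_{d'}$ lies in the block $B$, then $B-E_d=\{e\}$.

Indeed, let an agent holding $(d',e)$ issue $d'$, and let all others issue $d$. The resulting $T$ is a subset of $E_d+e$ and must contain a block, which gives $(*)$.

Suppose that some $E_d$ contains no block. By $(*)$, each $E_{d'}$ with $d'\ne d$ meets every block in at most one element, and so contains no block. Applying $(*)$ with the roles exchanged, $E_d$ also meets every block in at most one element.

Take $d'\ne d$ and $e\in E_{d'}$, and let $B$ be the block of $e$. Since $B-E_d=\{e\}$, we must have $B=\{e,\bar e\}$ with $\bar e\in E_d$. A block of size two implies $r\ge3$, so there is a third decision $d''$. Now $(*)$ gives both $B-E_{d''}=\{e\}$ and $B-E_{d''}=\{\bar e\}$, a contradiction.

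Thus every $E_d$ contains a block. Since $g(E_d)=f(\{d\})=1$, it equals that block. Different decisions have different blocks, because a run mixing two decisions with the same block would have $g(T)=1$. So $E_1,\dots,E_r$ are the $r$ blocks in some order.

There are $M$ maps $c$ with $c(d)\in E_d$ for all $d$. Suppose that one of them is used by no agent. Let each agent $i$ issue a decision $d$ with $h_i(d)\ne c(d)$. As the blocks are disjoint, $T$ omits every $c(d)$, and so contains no block. Then $g(T)=1$, so the run is unanimous. But a unanimous run has $T=E_d$ for some $d$, which is a block. This contradiction shows that all $M$ maps are used, so $n\ge M$. ∎

**Example 21.** Take ten blocks of size three. Then $f$ has 10 decisions, $g$ has 30, and the least $n\ge2$ admitting a morphism is $3^{10}=59\,049$. Although both fusion rules treat all agents alike, every morphism with $n\ge2$ uses $59\,049$ different local maps.

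For total architectures, equivalence cannot be delayed in this way.

**Corollary 22.** Let $f$ and $g$ be total. If $f\le_n g$ and $g\le_n f$ for one $n>\max(k,m)$, then both relations hold for every $n\ge1$.

*Proof.* We may assume that both architectures are reduced. Applying Lemma 12 in both directions gives $|D|\le|E|\le|D|$. In each direction, the crowd therefore contains all agents and has palettes of size one. Apply Lemma 17 with $\ell=0$ and a single selector. ∎

Finally, we can describe all spectra when the numbers of decisions are unrestricted.

**Corollary 23.** The spectra of pairs of set-based architectures are exactly the finite and the cofinite sets of positive integers.

*Proof.* Every spectrum is finite or cofinite by Theorem 13(b). Let $f$ be unanimity on $\{0,1\}$. Example 8, with an antichain of disjoint sets, realizes any finite set $Q$ as $\operatorname{Sp}(f,g')$.

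Given $N\ge1$, let $g''$ have decision set $\{0,1\}\times\{1,\dots,N\}$. Define it only on sets of size at least $N$, with value $1$ exactly when all first coordinates agree. There is no morphism from $f$ for $n<N$. For $n\ge N$, the maps $h_i(d)=(d,\min(i,N))$ form one.

Let $g$ be the disjoint union of $g'$ and $g''$, undefined on sets that meet both decision sets. For $n\ge2$, a morphism into $g$ stays within one part, because any two runs are connected by switching one agent at a time. For $n=1$, the rule $f_1$ is constant, so a morphism can be chosen within one part. Hence $\operatorname{Sp}(f,g)=Q\cup\{n:n\ge N\}$. ∎

## 5 Conclusion

For set-based architectures, finitely many decision graphs settle the comparison for every number of agents. Indeed, by Theorems 13 and 19, the answer is the same for all $n\ge2^m+km$, so the spectrum is computable.

The number of agents required depends on what is to be shown. To establish a comparison for all $n$, checking up to $\max(k,m)+1$ agents suffices when $f$ is total. Allowing disallowed combinations of decisions raises the bound to $km$. On the other hand, even total architectures can require $M(k,m)$ agents before a morphism appears, so failure for small numbers of agents does not imply failure for large ones.

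Two questions remain. For partial $f$, we have located the latest possible starting point of the final interval of an infinite spectrum only within an additive $km$ when $m\ge7k$, and less precisely for smaller $m$. Our results also do not cover rules that count decisions, such as majority voting.

## Appendix A: Proof of Theorem 15

Let $t\ge2$, and let $r\ge0$ be even. We construct architectures with $t+5$ and $r+5t+2$ decisions whose spectrum is $\{1,\dots,(r+2)t\}$. The theorem follows by taking $t=k-5$ and the largest even $r\le m-5t-2$, since then $r+2\ge m-5k$.

In the construction, each agent has a label. There are $r$ labels that can each be shared by $t$ agents, and at most $2t$ further agents can have individual labels.

**The architectures.** Put
$$V=\{v_0,\dots,v_t\},\quad Y=\{y_1,\dots,y_t\},\quad A=\{a_1,\dots,a_r\},\quad Z=\{z_1,\dots,z_{4t-1}\},$$
$$D=\{\alpha,\beta,o,y\}\cup V,\qquad E=\{\alpha,\beta,o\}\cup Y\cup A\cup Z.$$
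There are five *kinds* of decision. Each of $\alpha$, $\beta$ and $o$ is its own kind. The decision $y$ and the elements of $Y$ have kind $y$. The elements of $V$, $A$ and $Z$ have kind $v$. Wherever they are defined, $f$ and $g$ output $1$ exactly when a single kind is present.

The domain of $f$ consists of:

- the nonempty subsets of $V+y$;
- the sets of size at most two that contain $\alpha$ or $\beta$;
- the sets $\{o\}$, $\{o,y\}$, $V+o$, $\{o,y,v_0,v_1\}$, $\{\alpha,\beta,o\}$ and $\{\alpha,\beta,o,y\}$.

Write $A_s=\{a_1,\dots,a_s\}$ for even $s$ with $0\le s\le r$, and $Z_u=\{z_u,\dots,z_{2u-1}\}$ for $1\le u\le2t$. The domain of $g$ consists of the nonempty sets $T$ satisfying all of the following conditions.

- **G0.** The set of kinds in $T$ has size at most two, or is one of $\{o,y,v\}$, $\{\alpha,\beta,o\}$ and $\{\alpha,\beta,o,y\}$.
- **G1.** If $T\subseteq Y\cup A\cup Z$ and $Y\not\subseteq T$, then $T\cap A$ is one of the sets $A_s$.
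- **G2.** If $T\subseteq A\cup Z$, then $T\cap Z$ is one of the sets $Z_u$.
- **G3.** $T$ is not of the form $\{o,a\}$ with $a\in A$.
- **G4.** If the set of kinds in $T$ is $\{o,y,v\}$, then $T\cap(A\cup Z)$ is not of the form $\{z\}$ with $z\in Z$.

**Morphisms for $1\le n\le(r+2)t$.** Write $n=st+u$, with $s$ even, $0\le s\le r$ and $1\le u\le2t$. All agents fix $\alpha$, $\beta$ and $o$. For each $a\in A_s$ and $1\le j\le t$, one agent sends all of $V$ to $a$ and sends $y$ to $y_j$. For each $z\in Z_u$, one agent sends all of $V$ to $z$ and sends $y$ to $y_1$.

These maps preserve kinds. It therefore suffices to check G0–G4 for each outcome $(S,T)$ with $S\in\operatorname{dom}f$.

- G0 follows from the description of $\operatorname{dom}f$.
- For G1, suppose that $S\subseteq V+y$ and $y_j\notin T$. Every agent sending $y$ to $y_j$ then issues a decision in $V$, so $T\cap A=A_s$.
- For G2, all agents issue decisions in $V$, so $T\cap Z=Z_u$.
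- A violation of G3 would require $S=V+o$, and hence $t+1$ agents with the same label $a$. There are only $t$.
- A violation of G4 would require $S=\{o,y,v_0,v_1\}$, and hence two agents with the same label $z$. There is only one.

**No morphism for $n>(r+2)t$.** Suppose that $h$ is such a morphism. Then $n\ge2t+1\ge\max(t+2,4)$, so every member of $\operatorname{dom}f$ is the decision set of some run.

We first show that $h$ preserves the kinds $o$, $y$ and $v$. Each singleton has value $1$ under $f$, so each $E_d$ has a single kind. Since $f(\{v_0,v_j\})=1$, this kind is the same for all $d\in V$. Thus $h$ induces a map $\kappa$ on kinds. Any two distinct kinds form the set of kinds of a member of $\operatorname{dom}f$ with value $0$, so $\kappa$ is a permutation. By G0, it preserves $\{\alpha,\beta,o,y\}$, and hence fixes $v$. It then preserves $\{\alpha,\beta,o\}$, and hence fixes $y$. Finally, it preserves $\{o,y,v\}$, and hence fixes $o$.

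Switching one agent adds at most one element to $T$ and removes at most one. Of two distinct sets $A_s$, the larger has at least two elements outside the smaller, and the same holds for the sets $Z_u$. Hence $T\cap A$ is constant along a sequence of single switches throughout which G1 applies. Likewise, $T\cap Z$ is constant along a sequence throughout which G2 applies.

Let $a\in E_{v_0}\cap A$ and $1\le j\le t$. Start with all agents issuing $v_0$. One at a time, switch the agents with $h_i(y)=y_j$ to $v_j$, and all other agents to $y$. Every decision set encountered lies in $V+y$, and $y_j$ is never produced. So G1 applies throughout, and $a$ is still produced at the end. There is therefore an agent $i_j$ with
$$h_{i_j}(y)=y_j\quad\text{and}\quad h_{i_j}(v_j)=a.$$
The agents $i_1,\dots,i_t$ are distinct. Suppose that another agent $i_0$ holds $(v_0,a)$. Let $i_j$ issue $v_j$ for $0\le j\le t$, and let all others issue $o$. The outcome is $(V+o,\{o,a\})$, which violates G3. Hence at most $t$ agents hold $(v_0,a)$.

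Now let $z\in E_{v_0}\cap Z$. Switch all agents from $v_0$ to $v_1$, one at a time. G2 applies throughout, so some agent $i_1$ holds $(v_1,z)$. Suppose that an agent $i_0\ne i_1$ holds $(v_0,z)$. Let $i_0$ issue $v_0$, let $i_1$ issue $v_1$, let a third agent issue $y$, and let all others issue $o$. This violates G4. Hence at most one agent holds $(v_0,z)$.

Finally, $E_{v_0}\subseteq A\cup Z$, and $|E_{v_0}\cap Z|\le2t$ by G2. Counting agents by their value at $v_0$ gives $n\le rt+2t$, a contradiction. ∎

## Appendix B: Proof of Lemma 18

Put
$$q=\lfloor m/k\rfloor\ge7,\qquad b=1+\frac1q,\qquad a=q\,b^{-q}.$$
We need two numerical facts.

First, $b^{2q}\le q$. For $q=7$, this is the inequality $(8/7)^{14}<7$. For $q\ge8$, it follows from $b^{2q}<\exp(2)<8$. Consequently $a^2\ge q$, so $a\ge1$ and $1+a^{-2}\le b$.

Second, $x\le ab^x$ for every integer $x$. This holds because the convex function $ab^x$ agrees with $x$ at the consecutive integers $q$ and $q+1$.

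We prove the following by induction on $m'$: every indexed family of at most $k'$ nonempty subsets of an $m'$-element set has a complete set of at most $a^{k'}b^{m'}$ selectors. The empty family is taken to have one selector.

If the sets are pairwise disjoint, which includes the case $m'=0$, take all selectors. Their number is
$$\prod_d|C_d|\le\prod_d ab^{|C_d|}\le a^{k'}b^{m'}.$$

Otherwise, some element $e$ lies in at least two of the sets. We take two collections of selectors.

1. Take a complete set for the nonempty sets among the $C_d-\{e\}$. Extend each selector by $c(d)=e$ where $C_d=\{e\}$. These selectors meet the requirement of Definition 16 for every $T$ containing $e$.
2. Take a complete set for those $C_d$ that do not contain $e$. Extend each selector by $c(d)=e$ on the remaining indices. These selectors meet the requirement for every $T$ not containing $e$.

Their union is complete. By induction, it can be chosen to have size at most
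$$a^{k'}b^{m'-1}+a^{k'-2}b^{m'-1}=a^{k'}b^{m'-1}(1+a^{-2})\le a^{k'}b^{m'}.$$
This finishes the induction.

Now write $m=qk+\rho$ with $0\le\rho<k$. Then $a^kb^m=q^{k-\rho}(q+1)^\rho$. This is a product of $k$ positive integers with sum $m$, so it is at most $M(k,m)$. ∎

## References

[1] K. Ritsuka and K. Rudie. "A Uniform Approach to Compare Architectures in Decentralized Discrete-Event Systems". arXiv:2210.16511.

[2] R. Cieslak, C. Desclaux, A. S. Fawaz and P. Varaiya. "Supervisory Control of Discrete-Event Processes with Partial Observations". *IEEE Transactions on Automatic Control* 33(3), 1988.

[3] K. Rudie and W. M. Wonham. "Think Globally, Act Locally: Decentralized Supervisory Control". *IEEE Transactions on Automatic Control* 37(11), 1992.

[4] J. H. Prosser, M. Kam and H. G. Kwatny. "Decision Fusion and Supervisor Synthesis in Decentralized Discrete-Event Systems". *American Control Conference*, 1997.

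[5] T.-S. Yoo and S. Lafortune. "A General Architecture for Decentralized Supervisory Control of Discrete-Event Systems". *Discrete Event Dynamic Systems* 12(3), 2002.

[6] T.-S. Yoo and S. Lafortune. "Decentralized Supervisory Control with Conditional Decisions: Supervisor Existence". *IEEE Transactions on Automatic Control* 49(11), 2004.

[7] R. Kumar and S. Takai. "Inference-Based Ambiguity Management in Decentralized Decision-Making: Decentralized Control of Discrete Event Systems". *IEEE Transactions on Automatic Control* 52(10), 2007.

[8] X. Yin. "Decentralized Decision-Making for Finite-State Systems over Finite Alphabets is Undecidable". arXiv:2606.18126, 2026.

[9] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. "Distributed Anonymous Function Computation in Information Fusion and Multiagent Systems". arXiv:0907.2949, 2009.

[10] E. A. Emerson and K. S. Namjoshi. "Reasoning about Rings". *Principles of Programming Languages*, 1995.

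[11] E. A. Emerson and V. Kahlon. "Reducing Model Checking of the Many to the Few". *Conference on Automated Deduction*, 2000.

[12] B. Chor, M. Fellows and D. Juedes. "Linear Kernels in Linear Time, or How to Save $k$ Colors in $O(n^2)$ Steps". *Graph-Theoretic Concepts in Computer Science*, 2004.

[13] J. W. Moon and L. Moser. "On Cliques in Graphs". *Israel Journal of Mathematics* 3, 1965.

[14] P. Hall. "On Representatives of Subsets". *Journal of the London Mathematical Society* 10, 1935.
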